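# Robustly Clustering Gaussians up to the Breakdown Point: Sharp Sample Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the power of the dimension $d$ in the number of samples needed to cluster a mixture of arbitrary Gaussians efficiently when an adversary replaces a constant fraction $\eta$ of the data. For fixed mixing weights there are thresholds $0=\eta_1\le\eta_2\le\cdots$ that converge to the smallest weight. If $\eta<\eta_t$, a polynomial-time algorithm uses $O(d^t\log d)$ samples to tell apart all sufficiently separated components and to find a Gaussian of constant overlap with each component. If $\eta>\eta_t$, efficient statistical query algorithms need the equivalent of $d^{t+1-o(1)}$ samples. For one Gaussian the thresholds are explicit: estimating its covariance within constant factors has breakdown point $1/3$ with $\tilde O(d^2)$ samples, $7/15$ with $\tilde O(d^4)$, and $1/2$ with $\tilde O(d^6)$.

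## 1 Introduction

Mixtures of Gaussians have been a test case for efficient robust estimation since [8, 17]. Jia and Vempala [15] proposed to cluster them by putting the data in robust isotropic position and then identifying clusters through their moments. Algorithms under total variation separation followed [3, 6], and then an algorithm that learns any mixture of $k$ Gaussians from $d^{O(k)}$ samples [2]. These results are designed for a noise rate well below the smallest mixing weight.

Classical robust statistics asks for the largest noise rate that can be tolerated, called the breakdown point. For one Gaussian it is $1/2$, but the classical estimators attaining it [20] require exponential search. Efficient estimators reach $1/2$ for the mean [5]. For an unknown covariance, Ivkov and Kothari [14] find a Gaussian that makes up an $\alpha$ fraction of the data, using $d^{\mathrm{poly}(1/\alpha)}$ samples and a list of $\exp(\mathrm{poly}(1/\alpha))$ candidates. Statistical query (SQ) lower bounds show that the exponent must grow polynomially in $1/\alpha$ [10, 11]. With $\tilde O(d^2)$ samples one can get a one-sided estimate, which may miss directions in which the Gaussian is thin [9]. These results leave open how much noise can be handled with a given number of samples, even for one or two Gaussians.

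We answer this question in terms of a moment problem that does not involve $d$. Fix positive weights $w=(w_1,\dots,w_k)$ summing to 1, and let $w_{\min}$ be the smallest. Write $\gamma(g)$ for the expectation of $g$ under the standard Gaussian.

A *template* is a mixture $G=\sum_i w_iG_i$ on pairs $(u,y)\in\mathbb R^r\times\mathbb R$, for any $r\ge1$, of the following form. Under $G_i$, the vector $u$ has a nonsingular Gaussian density $\varphi_i$, and $y=\ell_i(u)+s_iZ$, with $\ell_i$ affine, $s_i\ge0$ and $Z$ an independent standard normal. The template is *flat* if some $s_i=0$.

A *test* of order $t$ consists of a level $b\in[0,1]$ and a measurable family $(g_u)$ of nonnegative univariate polynomials of degree at most $2t$, with $\gamma(g_u)=b$ for all $u$. Its *advantage* is $\mathbb E_G\min(g_u(y),1)-b$. Let $\mathrm{adv}_t(G)$ be the supremum of the advantage over these tests, and define
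$$\eta_t(w)=\inf\{\mathrm{adv}_t(G):G\text{ is a flat template with weights }w\}.$$
Informally, this is the noise needed to give $y$ the first $2t$ moments of a standard Gaussian, conditionally on $u$, even though one component lies in a hyperplane.

**Theorem 1.** *Fix $w$, an integer $t\ge2$, a noise rate $\eta<\eta_t(w)$ and $\varepsilon>0$. There are constants $C,c>0$, depending only on these, and a deterministic $\mathrm{poly}(n)$-time algorithm with the following guarantee.*

*The input is an $\eta$-corrupted sample of size $n\ge Cd^t\log d$ from any mixture $\sum_iw_iF_i$ of nonsingular Gaussians $F_i=N(\mu_i,\Sigma_i)$ in $\mathbb R^d$, $d\ge2$. The output is at most $1/(w_{\min}-\eta)$ disjoint regions of $\mathbb R^d$, each with an estimate $(\hat\mu,\hat\Sigma)$. With probability at least $1-\varepsilon$, every component $F_i$ has a region $\Omega$ such that:*

1. *$F_i(\Omega)\ge1-\varepsilon$, and $\Omega$ contains all but $\varepsilon n$ of the uncorrupted points drawn from $F_i$;*
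2. *the estimate for $\Omega$ satisfies*
$$\|\hat\Sigma^{-1/2}(\mu_i-\hat\mu)\|\le C,\qquad \|\hat\Sigma^{-1/2}\Sigma_i\hat\Sigma^{-1/2}-I\|_F\le C,\qquad \Sigma_i\succeq c\hat\Sigma .$$

*In that event $d_{TV}(F_i,N(\hat\mu,\hat\Sigma))\le1-c$, and components at total variation distance greater than $1-c$ have different regions.*

Above the threshold, SQ algorithms lose a full factor of $d$.

**Theorem 2.** *Fix $w$, $t\ge1$ and $\eta>\eta_t(w)$. There is $\varepsilon_0>0$ such that the following holds for all $c,\beta\in(0,1)$ and all large $d$. There is a finite family of pairs $(F_v,Q_v)$, where $F_v=\sum_iw_iF_{v,i}$ is a nonsingular Gaussian mixture in $\mathbb R^d$ and $d_{TV}(F_v,Q_v)<\eta$. One component, which we number first, is at distance at least $1-c$ from each of the others.*

*For random $v$, an algorithm making at most $\exp(d^{\beta/(4t+4)})$ queries to $\mathrm{VSTAT}_{Q_v}(d^{t+1-\beta})$ succeeds with probability $o(1)$ at each of these tasks:*

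1. *list at most $d$ distributions, one of them within distance $1-c$ of $F_{v,1}$;*
2. *for $k\ge2$, list at most $d$ sets, one of which satisfies $F_{v,1}(\Omega)-F_{v,2}(\Omega)\ge1-\varepsilon_0$.*

Thus, if $\eta\in(0,w_{\min})$ is not itself a threshold, the sample exponent is the least $t$ with $\eta<\eta_t(w)$. In particular it is an integer. To locate the thresholds, put $\alpha_0=\alpha_1=1$ and
$$\alpha_{2s}=\alpha_{2s+1}=\frac{2\cdot4\cdots(2s)}{3\cdot5\cdots(2s+1)} .$$

**Theorem 3.** *For all $w$ and $t\ge 1$, we have $w_{\min}-\alpha_t\le\eta_t(w)\le w_{\min}(1-\alpha_t)$. For a single Gaussian, $\eta_t=1-\alpha_t$.*

Wallis' formula gives $\alpha_t\sim\sqrt{\pi/(2t)}$. So Theorem 1 covers every $\eta<w_{\min}$; at larger rates a component can be erased. For a single Gaussian the first steps are as follows.

| Noise rate | Sample exponent |
|---|---|
| $0<\eta<1/3$ | 2 |
| $1/3<\eta<7/15$ | 4 |
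| $7/15<\eta<19/35$ | 6 |

For $\eta<1/2$ the algorithm returns a single estimate, which gives the breakdown points in the abstract. The case $k=1$ also finds large clusters in any mixture.

**Corollary 4.** *Fix an even $t\ge2$, a fraction $\alpha\in(\alpha_t,\alpha_{t-2})$ and $\varepsilon>0$. Suppose $n\ge Cd^t\log d$ points are drawn from a nonsingular Gaussian mixture with any number of components, and any number of them are replaced. In polynomial time one can find at most $1/\alpha$ regions such that, with probability $1-\varepsilon$, the conclusions of Theorem 1 hold for all components that keep at least $\alpha n$ points. The exponent $t\sim\pi/(2\alpha^2)$ is optimal for SQ algorithms.*

We make four remarks. First, the steps are computational: in exponential time, $O(d^2\log d)$ samples suffice for every $\eta<w_{\min}$ (Section 8.3). Second, our constants are very large, and we do not try to match the accuracy bounds of [2, 14]. Third, for $k\ge2$ we have no closed form for $\eta_t(w)$, and we leave open the case $\eta=\eta_t(w)$. Finally, for $k\ge3$ the hard instances separate one component from the rest. A promise that all pairs are separated might allow a smaller exponent.

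### 1.1 Approach

As in [15], we work in isotropic position. A quadratic polynomial of a Gaussian is rarely much smaller than its root mean square. A quadratic that violates this on the data lets us either split the data or remove outliers. This outer loop is a version of the multifilter of [12] and its covariance analogue [9]. The role of anti-concentration at high noise was identified in [16, 19].

The difficulty is to find a direction in which a cluster is thin. As in [1], we reduce this search to a subspace of constant dimension. Our main tool is one concave program over sum-of-squares (SoS) polynomials, which applies to an arbitrary point set. Its solution $f$ is nearly constant under the Gaussian and depends appreciably on only constantly many directions. Once the points where $f$ is large are removed, no test of order $t$ has noticeable advantage in any direction orthogonal to these.

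This step does not refer to the noise rate and loses no constant factor, so the thresholds come out exactly. We only need to know that few clean points are removed. This follows from an operator norm bound for a matrix of size about $d^t$, which accounts for the sample size.

A thin direction may lie only partly in the subspace found so far. We therefore condition on small cells of that subspace and repeat, an idea used for multi-index models in [7]. If a thin direction stays outside the subspace, we obtain a flat template of advantage at most about $\eta$. Conversely, convex duality turns any template of advantage below $\eta$ into a hard instance, using the moment-matching method of [11] in its conditional form (see [10]).

## 2 Background and Preliminaries

**Noise model.** We draw $n$ independent points from the mixture. An adversary inspects them and replaces at most $\eta n$. We regard point sets as measures in which each point has mass $1/n$. Let $Y$ be the input, $X_i$ the original points from $F_i$, and $Z_i\le X_i$ those that survive. For a measure $m$, we write $m(f)=\int f\,dm$ and $|m|=m(1)$.

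**Gaussian moments.** Let $\mathcal P_t$ be the polynomials of degree at most $t$, and $h_j$ the orthonormal Hermite polynomials. For a Gaussian $H$ and $p\in\mathcal P_t$, hypercontractivity gives $H(p^4)\le9^tH(p^2)^2$. Hence a sum of squares $g$ of degree at most $2t$ satisfies
$$\gamma(g^2)\le9^t\gamma(g)^2.\tag{1}$$
Let $\mathcal T$ be the compact set of nonnegative univariate polynomials $g$ of degree at most $2t$ with $\gamma(g)\le1$. Each is a sum of squares. By the Carbery–Wright inequality [4], there is an absolute $C_0\ge1$ such that every nonsingular Gaussian $H$ and nonzero $q\in\mathcal P_2$ satisfy
$$H\big(|q|\le s\,H(q^2)^{1/2}\big)\le C_0\sqrt s\qquad(s>0).\tag{2}$$

**Isotropic position.** A measure $a$ is in isotropic position if $\bar a=a/|a|$ has mean $0$ and covariance $I$. For $R\ge1$, we call $N(\mu,\Sigma)$ *$R$-bounded* if $\|\mu\|\le R$, $\|\Sigma-I\|_F\le R$ and $\Sigma\preceq RI$.

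**Computation.** Running times count real arithmetic operations, with eigendecomposition as a polynomial-time primitive. Given $f:\mathbb R^d\to[0,1]$, the oracle $\mathrm{VSTAT}_Q(n)$ of [13] returns $p=Q(f)$ to within $\max\{1/n,\sqrt{p(1-p)/n}\}$. It models access to $n$ samples. If $d_{TV}(F,Q)<\eta$, the adversary can turn a large sample from $F$ into one from $Q$ with high probability.

## 3 Identifiability

Fix the parameters of Theorem 1. By Theorem 3, $\tau=(w_{\min}-\eta)/4$ is positive. Decrease $\varepsilon$ so that
$$\varepsilon\le\tau/2,\qquad(2k+8)\varepsilon<\eta_t(w)-\eta,\qquad\lfloor1/(4\tau-2\varepsilon)\rfloor=\lfloor1/(4\tau)\rfloor.\tag{3}$$
Put $\xi=\varepsilon\tau/3$. By (2) and Markov's inequality, there is $M>1$ such that, for $H,q$ as in (2) and $\sigma=H(q^2)^{1/2}$,
$$H(\sigma/M<|q|<\sigma M)\ge1-\xi.\tag{4}$$
Set $L=M^{4\lceil1/\xi\rceil}$ and $V=2C_0^4L^2/(\xi\tau^4)$. No constant in the paper depends on $d$. The sampling accuracy $\zeta\le\xi/3$ is chosen after all the others.

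**Definition 5 (Regular sample).** Let $\phi_i(x)$ be the vector of an orthonormal basis of $\mathcal P_t$ in $L^2(F_i)$. The sample is *regular* if, for each $i$:

(a) for every symmetric matrix $A$, with nuclear norm $\|A\|_*$,
$$\big|X_i(|\phi_i^TA\phi_i|)-w_iF_i(|\phi_i^TA\phi_i|)\big|\le\zeta\|A\|_*;$$

(b) $|X_i(E)-w_iF_i(E)|\le\zeta$ for every set $E$ defined by at most $1/\zeta$ simultaneous inequalities of degree at most 2.

**Lemma 6 (Completeness).** *If $n\ge Cd^t\log d$, the sample is regular with probability at least $1-\varepsilon$.*

Regularity is affine invariant, and we assume it throughout the analysis of the algorithm.

**Definition 7.** A *part* is a measure $a\le Y$, given by a weight in $[0,1]$ on each input point. Let $a_i$ be its restriction to the points of $Z_i$. Component $i$ *lives in* $a$ if $|a_i|\ge|Z_i|-\varepsilon$. A *violator* for $a$ is a polynomial $q\in\mathcal P_2$ with
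$$a(|q|\le1)\ge\tau\qquad\text{and}\qquad a(q^2)\ge V.$$

If $i$ lives in $a$, then $|a_i|\ge4\tau-2\varepsilon\ge3\tau$. We will show that a part in which the algorithm finds no violator identifies the components living in it. This uses two continuity properties of tests. Omitted proofs appear in Section 8.

**Lemma 8.** *(a) Changing $s_i$ to $s_i'$ in a template changes the advantage of any test by at most $C'|s_i-s_i'|$. Here $C'$ depends only on $t$ and on upper bounds for $s_i$, $s_i'$ and $\mathbb E_{G_i}\ell_i(u)^2$, and not on $r$.*

*(b) Given $r,R,\lambda_0,\varepsilon$, there is a cube in $\mathbb R^r$, divided into finitely many congruent cubical cells, with the following property. Suppose every $G_i$ has mean of norm at most $R$, covariance at most $RI$, and $u$-covariance at least $\lambda_0I$. Then $G$ has a test of advantage at least $\mathrm{adv}_t(G)-4\varepsilon$ for which $g_u$ depends only on the cell of $u$, and $g_u\equiv b$ outside the cube.*

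## 4 SoS Relaxation

Let $m$ be a restriction of a part in isotropic position, and let $0<\delta<1\le\kappa$. Over sums of squares $g$ of degree at most $2t$ in $d$ variables, consider the concave objective
$$\Phi(g)=m(\min(g,1))-(|m|+\delta)\gamma(g)-\kappa\operatorname{Var}_\gamma(g).$$
Put $\omega=\delta/(4\cdot9^t\kappa)$. We compute a sum of squares $f$ with
$$\Phi(f)\ge\max\{0,\ \sup\Phi-\omega^2\}.$$

This takes polynomial time. Write $g=\phi^TA\phi$ in the Hermite basis, with $A\succeq0$. We may impose $\operatorname{tr}A=\gamma(g)\le1$, since otherwise $\Phi<0$. Points of norm above $2\sqrt d/\omega$ have total mass at most $\omega^2/4$. Without them the objective is $\mathrm{poly}(d^t)$-Lipschitz in $A$, so projected subgradient ascent maximizes it to within $\omega^2/2$. We take the better of the result and $0$.

Let $K=\{f\le1-\delta/4\}$. Let $W$ be the span of the eigenvectors of $\gamma(\nabla f\nabla f^T)$ with eigenvalue greater than $\omega^2$.

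**Lemma 9.** *We have $\gamma(f)\le1-\delta/2$, $\operatorname{Var}_\gamma(f)\le1/\kappa$ and $\dim W\le2t/\omega^2$. For every unit vector $v\perp W$ and every $g\in\mathcal T$,*
$$m\big(\mathbf 1_K\min(g(\langle v,x\rangle),1)\big)\le|m|\gamma(g)+2\delta .$$

**Lemma 10.** *If $F_i$ is $R$-bounded, then $X_i(K^c)\le C_2(\kappa^{-1/2}+\zeta)/\delta$, where $C_2$ depends only on $R$ and $t$.*

## 5 Robust Isotropic Position

Suppose component $i$ lives in $a$. For nonzero $p\in\mathcal P_2$, (2) and regularity show that the set $\{|p|\le(\tau/C_0)^2F_i(p^2)^{1/2}\}$ has $X_i$-mass at most $2\tau$. So $a_i$ has mass at least $\tau$ outside it, and
$$F_i(p^2)\le C_1a(p^2),\qquad C_1=C_0^4/\tau^5.\tag{5}$$
In particular $a$ has nonsingular covariance. Put $a$ in isotropic position. We look for violators of two kinds.

**First kind.** Let $A_*$ maximize $\operatorname{Var}_{\bar a}(x^TAx)$ over symmetric $A$ with $\|A\|_F=1$. This is an eigenvector computation. The candidates are $(x^TA_*x-z)/\Delta_1$ for $z\in\mathbb R$, where $\Delta_1=C_1\sqrt{6/\tau}$.

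**Lemma 11.** *If $a$ has no violator of the first kind, every component living in $a$ is $R$-bounded, for a constant $R=R(\tau,V)$.*

**Second kind.** Set
$$\Delta_2=\sqrt{\tau/V},\qquad\lambda_0=\tau\Delta_2^2/4,\qquad\rho=\tfrac14\sqrt{\lambda_0/R}.$$
Let $C'$ be the constant of Lemma 8(a) when all three upper bounds are $2R^2$. Choose $0<\lambda\le\lambda_0/16$ and an integer $J$ so that
$$C'\big(\sqrt\lambda+\sqrt{R/J}\big)/\rho\le\varepsilon.\tag{6}$$

We build subspaces $U_0\subseteq\dots\subseteq U_J$, with orthogonal projections $\Pi_j$. Let $U_0$ be any line. Given $U_j$, take the cube of Lemma 8(b) in $U_j$, and let $N_j$ be its number of cells. For each cell $B$, run the program of Section 4 on the restriction of $a$ to $\{\Pi_jx\in B\}$, with
$$\delta=\varepsilon/N_j,\qquad\kappa=\max\{1,(2C_2N_j/(\delta\varepsilon))^2\}.$$
Call the results $K_B$ and $W_B$, and put $U_{j+1}=U_j+\sum_BW_B$.

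By Lemma 9, all dimensions and cell counts are bounded by constants, whatever the input. The candidates of the second kind are $(\langle v,x\rangle-z)/\Delta_2$, for $z\in\mathbb R$ and $v$ in a $\rho$-net of the unit sphere of $U_J$.

The next lemma is the only place where the threshold is used.

**Lemma 12.** *Suppose we have parts with disjoint supports, and every component lives in one of them. If one of these parts, $a$, has no violator of either kind, then $\Sigma_i\succeq\lambda I$ for every component living in $a$.*

## 6 Algorithm

**Algorithm 1: GMM clustering at noise rate $\eta<\eta_t(w)$**

1. Start with the single part $Y$, whose region is $\mathbb R^d$.
2. While some part $a$ with $|a|\ge3\tau$ and nonsingular covariance has a violator $q$ of the first or second kind, do one of the following.

   (a) *Split*, if $a(|q|>L)\ge\tau$. Choose $1\le j\le\lceil1/\xi\rceil$ with $a(M^{4j-4}<|q|<M^{4j})\le\xi$. Divide $a$ and its region according to whether $|q|\le M^{4j-2}$.

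   (b) *Filter*, otherwise. Multiply the weight of each point $x$ of $a$ by $1-q(x)^2/\max_{\operatorname{supp}a}q^2$.
3. For each part with nonsingular covariance and mass at least $4\tau-2\varepsilon$, output its region, mean and covariance.

The index in step 2(a) exists because the intervals are disjoint and $|a|\le1$. The search over $z$ is finite. For a candidate $(p-z)/\Delta$, the first condition on a violator holds on a finite union of closed intervals, with endpoints among the $2n$ numbers $p(x)\pm\Delta$. Since $a((p-z)^2)$ is convex in $z$, it suffices to try these endpoints.

## 7 Partition Analysis

**Lemma 13.** *Algorithm 1 makes at most $1/\tau$ splits and $n$ filter steps. At all times each component $i$ lives in some part, and the region $\Omega$ of that part satisfies $F_i(\Omega)\ge1-\varepsilon$.*

*Proof.* Both parts created by a split have mass at least $\tau$, because $1<M^{4j-2}<L$. The regions are disjoint, so there are at most $1/\tau$ of them. Each filter step sets a positive weight to zero. This proves the first claim.

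We prove the second by induction. Suppose $i$ lives in the part $a$ being modified, and let $\sigma=F_i(q^2)^{1/2}$.

Consider a split at $\theta=M^{4j-2}$. By (4) and regularity, all but $\xi+3\zeta\le2\xi$ of the mass of $a_i$ has $|q|\in(\sigma/M,\sigma M)$. If this interval contained $\theta$, it would lie inside $(\theta/M^2,\theta M^2)$. That would give $|a_i|\le3\xi<3\tau$, which is false. So the interval lies on one side of $\theta$. That side has $F_i$-probability at least $1-\xi$ and receives all but $2\xi$ of $a_i$.

In a filter step, $a_i(|q|\le L)\ge2\tau$, so $F_i(|q|\le L)\ge\tau$. By (2), $\sigma\le C_0^2L/\tau^2$. Definition 5(a), applied to a matrix of rank one, gives
$$a_i(q^2)\le2\sigma^2\le\xi V\le\xi\,a(q^2).$$
Thus component $i$ loses at most $\xi$ times the mass removed in this step. Its loss over all filter steps is at most $\xi$.

Its total loss is therefore at most $2\xi/\tau+\xi\le\varepsilon$. Its region has $F_i$-probability at least $1-\xi/\tau\ge1-\varepsilon$. ∎

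## 8 Proofs

### 8.1 Moments and Thresholds

*Proof of Lemma 6.* The sets in (b) have VC dimension $O_\zeta(d^2)$, so (b) follows from uniform convergence.

For (a), let $\psi_j=\phi_i(x_j)$ if the $j$th original point $x_j$ came from $F_i$, and $\psi_j=0$ otherwise. With independent random signs $e_j$, put
$$E=\mathbb E\Big\|\frac1n\sum_je_j\psi_j\psi_j^T\Big\|_{op}.$$
By symmetrization and the contraction principle for the absolute value [18], the expected supremum of the deviation over $\|A\|_*\le1$ is at most $4E$. Rudelson's inequality [21] states that, for fixed vectors in $\mathbb R^D$,
$$\mathbb E_e\Big\|\sum_je_j\psi_j\psi_j^T\Big\|_{op}\le O(\sqrt{\log D})\max_j\|\psi_j\|\,\Big\|\sum_j\psi_j\psi_j^T\Big\|_{op}^{1/2}.$$
Symmetrization also gives $\mathbb E\|\frac1n\sum_j\psi_j\psi_j^T\|_{op}\le1+2E$.

In coordinates where $F_i$ is standard, the Hermite basis satisfies $\|\phi_i(x)\|^2=O_t((d+\|x\|^2)^t)$. Hence $\mathbb E\max_j\|\psi_j\|^2=O_t((d+\log n)^t)$. By Cauchy–Schwarz,
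$$E^2\le O_t\Big(\frac{(d+\log n)^t\log d}{n}\Big)(1+2E).$$
So $E$ is as small as we wish when $C$ is large. Markov's inequality and a union bound over $i$ finish the proof. ∎

*Proof of Lemma 8.* By compactness, $|g'(y)|=O_t((1+|y|)^{2t})$ uniformly over $g\in\mathcal T$. Couple the two templates using the same $u$ and $Z$, and apply the mean value theorem. Since $\ell_i(u)$ and $Z$ are univariate Gaussians, (a) follows.

For (b), choose the cube so that $u$ falls outside it with probability at most $\varepsilon$ under every admissible $G_i$. The advantage of a test is $\int\Psi(u,g_u)\,du$, where
$$\Psi(u,g)=\sum_iw_i\varphi_i(u)\big(\mathbb E\min(g(\ell_i(u)+s_iZ),1)-\gamma(g)\big).$$
This function is jointly continuous in $u$, in $g\in\mathcal T$ and in the parameters of $G$, which range over a compact set. So for a fine enough grid, $\Psi(\cdot,g)$ varies by at most $\varepsilon/\mathrm{vol}(\text{cube})$ on each cell, uniformly in $g$ and $G$.

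Take a test within $\varepsilon$ of optimal, of level $b$. On each cell, use instead the polynomial of level $b$ that maximizes $\Psi$ at the center of the cell. This loses at most $2\varepsilon$. Using the constant $b$ outside the cube loses at most $\varepsilon$ more. ∎

*Proof of Theorem 3.* Let $S_t(x)=\sum_{j\le t}h_j(x)^2$. From $h_{2j}(0)^2=(2j-1)!!/(2j)!!$ we get $S_t(0)=1/\alpha_t$. We first show that
$$S_t(x)\ge S_t(0)\quad\text{for all }x.\tag{7}$$
The case $t=0$ is trivial, and an odd $t$ follows from $t-1$. So let $t\ge2$ be even, and put $m=t+1$, $H=h_m$ and $S=S_t$. The Christoffel–Darboux formula [22] reads $S=H'^2-HH''$. Using $H''=xH'-mH$, we find
$$S'=x(H'^2+mH^2)-(1+x^2)HH',\qquad S''=xS'-2HH''.$$
Since $S$ is even, it suffices to show $S'\ge0$ for $x\ge0$. There are three ranges.

- If $|x-\sqrt m|\le\sqrt{m-1}$, then $2\sqrt m\,x\ge1+x^2$. The first identity and the AM–GM inequality give $S'\ge0$.
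- If $x>\sqrt m+\sqrt{m-1}$, then $x$ exceeds all zeros of $h_1,\dots,h_t$, by Gershgorin's theorem for their Jacobi matrices. So every $h_j^2$ is nondecreasing there.
- Otherwise $x\le1/\sqrt m$. The odd polynomials $H$ and $H''$ have opposite signs just to the right of $0$, and $H''$ is a multiple of $h_{m-2}$. The function $e^{-x^2/4}h_j$ solves $f''+(j+\frac12-\frac{x^2}4)f=0$, so by Sturm comparison neither polynomial vanishes on $(0,\pi/\sqrt{m+1/2})$. On this interval the second identity gives $(e^{-x^2/2}S')'\ge0$, and $S'(0)=0$.

This proves (7).

For the lower bound, take a flat template with $s_i=0$. The polynomial $p_x(y)=\sum_{j\le t}h_j(x)h_j(y)/S_t(x)$ satisfies $p_x(x)=1$ and $\gamma(p_x^2)=1/S_t(x)\le\alpha_t$. Let $g_u$ be $p_{\ell_i(u)}^2$ plus the nonnegative constant that brings its level to $\alpha_t$. Then $g_u(y)\ge1$ almost surely under $G_i$, so the advantage is at least $w_i-\alpha_t$.

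For the upper bound, let $y=0$ under the lightest component. Under the others, let $y$ be standard normal and independent of $u$; they then contribute nothing positive to the advantage. By Cauchy–Schwarz, a sum of squares of level $b$ has $g(0)\le bS_t(0)=b/\alpha_t$. So the advantage is at most $w_{\min}(\min(b/\alpha_t,1)-b)\le w_{\min}(1-\alpha_t)$. ∎

### 8.2 Identifiability

*Proof of Lemma 9.* Since $\Phi(f)\ge0$,
$$(|m|+\delta)\gamma(f)+\kappa\operatorname{Var}_\gamma(f)\le|m|\le1.$$
Thus $\gamma(f)\le1/(1+\delta)\le1-\delta/2$ and $\operatorname{Var}_\gamma(f)\le1/\kappa$. The Hermite expansion gives $\gamma(\|\nabla f\|^2)\le2t\operatorname{Var}_\gamma(f)\le2t$, which bounds $\dim W$.

Regard $g$ as the sum of squares $g(\langle v,x\rangle)$. Because $\omega\le\delta/4$, we have pointwise
$$\min(f+\omega g,1)-\min(f,1)\ge\omega\mathbf 1_K\min(g,1).$$
Substitute this into $\Phi(f+\omega g)-\Phi(f)\le\omega^2$, divide by $\omega$, and use (1). The result is
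$$m(\mathbf 1_K\min(g,1))\le(|m|+\delta)\gamma(g)+2\kappa\operatorname{Cov}_\gamma(f,g)+\omega(1+9^t\kappa).$$
The last term is at most $\delta/2$.

Let $f^v$ be the Gaussian average of $f$ along $v$. Under $\gamma$ it is independent of $g$. Since $v\perp W$, the one-dimensional Poincaré inequality gives $\gamma((f-f^v)^2)\le\gamma((\partial_vf)^2)\le\omega^2$. Hence $2\kappa|\operatorname{Cov}_\gamma(f,g)|\le2\kappa\,3^t\omega\le\delta/2$. ∎

*Proof of Lemma 10.* The expectation under $F_i$ of the $j$th Hermite tensor is the $j$th derivative at $0$ of
$$z\mapsto\exp\big(\langle\mu_i,z\rangle+z^T(\Sigma_i-I)z/2\big).$$
It is a sum of at most $j!$ tensors, each a product of copies of $\mu_i$ and $\Sigma_i-I$ with the indices permuted. So its Frobenius norm is at most $j!R^j$. Expanding in the Hermite basis gives $|F_i(p)|\le O_{R,t}(\gamma(p^2)^{1/2})$ for $p\in\mathcal P_{4t}$.

Apply this to $p=(f-\gamma(f))^2$. By hypercontractivity and Lemma 9,
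$$F_i(|f-\gamma(f)|)=O_{R,t}(\kappa^{-1/2}).$$
Both $f$ and the constant $\gamma(f)$ are sums of squares. Therefore $f-\gamma(f)=\phi_i^TA\phi_i$ with $\|A\|_*\le F_i(f)+\gamma(f)=O_{R,t}(1)$. Regularity now gives $X_i(|f-\gamma(f)|)=O_{R,t}(\kappa^{-1/2}+\zeta)$. On $K^c$ we have $f-\gamma(f)>\delta/4$, and Markov's inequality completes the proof. ∎

*Proof of Lemma 11.* Let $i$ live in $a$. Applying (5) to linear forms gives $\Sigma_i+\mu_i\mu_i^T\preceq C_1I$. For $p=x^TA_*x$,
$$\operatorname{Var}_{F_i}(p)=2\|\Sigma_i^{1/2}A_*\Sigma_i^{1/2}\|_F^2+4\mu_i^TA_*\Sigma_iA_*\mu_i\le6C_1^2 .$$
Let $z=F_i(p)$. Chebyshev's inequality and regularity give
$$a(|p-z|\le\Delta_1)\ge3\tau-\tau-2\zeta\ge\tau.$$
Since $(p-z)/\Delta_1$ is not a violator, $\operatorname{Var}_{\bar a}(p)\le V\Delta_1^2/\tau$. By the choice of $A_*$, the same bound holds for $x^TAx$ whenever $A$ is symmetric and $\|A\|_F=1$. Applying (5) to $x^TAx-\operatorname{tr}A$ gives
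$$\langle A,\Sigma_i+\mu_i\mu_i^T-I\rangle^2\le C_1V\Delta_1^2/\tau .$$
As $\|\mu_i\|^2\le C_1$, this bounds $\|\Sigma_i-I\|_F$. ∎

*Proof of Lemma 12.* Let $\mathcal I$ be the set of components living in $a$. They are $R$-bounded by Lemma 11.

*Step 1: no component is thin inside $U_J$.* Suppose some $i\in\mathcal I$ has variance below $\lambda_0$ along a unit vector of $U_J$. Then it has variance at most $4\lambda_0$ along a nearby net vector $v$. By Chebyshev's inequality and regularity, the slab $|\langle v,x-\mu_i\rangle|\le\Delta_2$ has $a$-mass at least $\tau$. By isotropy, $a(\langle v,x-\mu_i\rangle^2)\ge|a|\ge V\Delta_2^2$. This gives a violator of the second kind. Hence every component in $\mathcal I$ has variance at least $\lambda_0$ in all directions of $U_J$.

*Step 2: a thin direction gives a nearly flat template.* Suppose that $v^T\Sigma_{i_0}v<\lambda$ for some $i_0\in\mathcal I$ and unit vector $v$. Then $\operatorname{dist}(v,U_J)\ge\rho$. Otherwise $\|\Pi_Jv\|\ge3/4$, while the standard deviation of $\langle\Pi_Jv,x\rangle$ is at most $\sqrt\lambda+\rho\sqrt R\le\sqrt{\lambda_0}/2$, contrary to Step 1.

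The vectors $(\Pi_{j+1}-\Pi_j)v$ are orthogonal. So for some $j<J$, the vector $e=(\Pi_{j+1}-\Pi_j)v$ has $\|e\|^2\le1/J$. Write
$$v=\Pi_jv+e+\rho'v',\qquad\|v'\|=1,\quad v'\perp U_{j+1},\quad\rho'\ge\rho.$$
Set $u=\Pi_jx$ and $y=\langle v',x\rangle$. Define a template $G$ by letting $G_i$ be the law of $(u,y)$ under $F_i$ for $i\in\mathcal I$, and the standard Gaussian for $i\notin\mathcal I$.

The difference $\rho'y-\langle v-e,x\rangle$ is a function of $u$. Hence the conditional standard deviation of $y$ under $G_{i_0}$ satisfies
$$s_{i_0}\le(\sqrt\lambda+\sqrt{R/J})/\rho .$$
Setting $s_{i_0}=0$ makes the template flat. By Lemma 8(a) and (6), $\mathrm{adv}_t(G)\ge\eta_t(w)-\varepsilon$.

*Step 3: the data contain a test of large advantage.* By Step 1, Lemma 8(b) applies to $G$. It gives a level $b$ and polynomials $g_B$ with advantage at least $\eta_t(w)-5\varepsilon$. Let $\theta(x)=\min(g_B(y),1)$ if $u\in B$, and $\theta(x)=b$ if $u$ is outside the cube. Components outside $\mathcal I$ contribute nothing positive to the advantage, so
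$$\sum_{i\in\mathcal I}w_iF_i(\theta-b)\ge\eta_t(w)-5\varepsilon .$$
Within a cell, each superlevel set of $\theta$ is a disjoint union of at most $2t+1$ polyhedra, each with at most $2\dim U_j+2$ facets. Integrate Definition 5(b) over the levels and sum over the cells. For small enough $\zeta$, replacing each $w_iF_i$ by $X_i$ costs at most $\varepsilon$ in total.

Let $\theta'$ equal $\theta$, except that $\theta'(x)=0$ when $u\in B$ and $x\notin K_B$. By Lemma 10 and the choice of $\kappa$, the two functions differ on a set of $X_i$-mass at most $\varepsilon$ for each $i\in\mathcal I$, again for small enough $\zeta$. Thus
$$\sum_{i\in\mathcal I}X_i(\theta'-b)\ge\eta_t(w)-(k+6)\varepsilon .$$

Now pass from $\sum_{i\in\mathcal I}X_i$ to $a$, using $-b\le\theta'-b\le1-b$. The adversary's deletions cost at most $(1-b)\eta$, and its insertions cost at most $b\eta$. A component in $\mathcal I$ has lost at most $\varepsilon$ of its surviving mass. A component outside $\mathcal I$ lives in another part, so it has mass at most $\varepsilon$ in $a$. Therefore, by (3),
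$$a(\theta'-b)\ge\eta_t(w)-\eta-(2k+6)\varepsilon>2\varepsilon .$$

*Step 4: the contradiction.* The vector $v'$ is orthogonal to every $W_B$ of round $j$. Summing Lemma 9 over the $N_j$ cells gives $a(\theta'-b)\le2\delta N_j=2\varepsilon$. ∎

### 8.3 Proof of Main Theorem

*Proof of Theorem 1.* Assume the sample is regular, as Lemma 6 allows. By Lemma 13, the algorithm stops after at most $n+1/\tau$ iterations. Each involves constantly many convex programs and searches of size $\mathrm{poly}(n)$.

At the end, every component lives in a part that has no violator of either kind. This part is output, and by (3) at most $1/(4\tau)=1/(w_{\min}-\eta)$ parts are output. Conclusion 1 is Lemma 13. Conclusion 2 is Lemmas 11 and 12.

Finally, take two $R$-bounded Gaussians whose covariances $\Sigma,\Sigma'$ are at least $\lambda I$. The standard Gaussian is one such. Their Hellinger affinity is
$$\exp\Big(-\tfrac14(\mu-\mu')^T(\Sigma+\Sigma')^{-1}(\mu-\mu')\Big)\prod_j\Big(\frac{2\sqrt{\theta_j}}{1+\theta_j}\Big)^{1/2},$$
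where $\theta_j$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. These lie in $[\lambda/R,R/\lambda]$ and satisfy $\sum_j(\theta_j-1)^2\le(2R/\lambda)^2$. So the affinity is at least a positive constant. Since $1-d_{TV}$ is at least half its square, the last two assertions follow. ∎

If we use a net of the whole sphere in place of $U_J$, then Step 1 of Lemma 12 alone gives $\Sigma_i\succeq\lambda_0I$. This needs only $\eta<w_{\min}$ and regularity with $t=2$, and proves the remark about exponential time.

*Proof of Corollary 4.* Run the algorithm for $k=1$ with noise rate $1-\alpha<\eta_t$ and error parameter $\alpha\varepsilon$. Condition on the component labels. At most $1/\alpha$ components have $\alpha n$ or more original points. For each of them, extend its points to $n$ independent draws, for the analysis only. If $\alpha n$ of its points survive, the input is a $(1-\alpha)$-corruption of the extended sample. Apply Theorem 1 and a union bound.

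For optimality, $\alpha<\alpha_{t-2}=\alpha_{t-1}$ gives $1-\alpha>\eta_{t-1}$. Apply Theorem 2 with $t-1$. ∎

### 8.4 Proof of the Lower Bound

*Proof of Theorem 2.* Take a flat template with $\mathrm{adv}_t<\eta$, numbered so that $s_1=0$. By Lemma 8(a), we can first make all other $s_i$ positive, and then set $s_1=s$ for any sufficiently small $s>0$, while keeping $\mathrm{adv}_t(G)<\eta$. We choose $s$ below as a function of $c$. The template $G$ now has a continuous density.

**Matching moments.** Divide a large cube in $\mathbb R^r$ into small cells $B$. Let $m_B$ be the measure on a large interval with density $\mathrm{vol}(B)\inf_{u\in B}G(u,y)$. We can make $\sum_B|m_B|$ arbitrarily close to 1.

For a measure $\nu$ on that interval, put $\Lambda(\nu)=\max\{\nu(g):g\in\mathcal T,\ \gamma(g)=1\}$. Consider the program
$$\max\sum_B|\nu_B|\quad\text{subject to}\quad0\le\nu_B\le m_B,\quad\sum_B\Lambda(\nu_B)\le1 .$$
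It depends only on finitely many moments, which range over a compact convex set. The last constraint holds strictly at $\nu=0$. By Lagrange duality and then the minimax theorem, there is $b\ge0$ for which its value equals
$$b+\sum_B\max_{\nu\le m_B}\ \min_{\gamma(g)=b}\nu(1-g)=b+\sum_B\Big(|m_B|-\max_{\gamma(g)=b}m_B(\min(g,1))\Big).$$
Here $g$ ranges over nonnegative polynomials of degree at most $2t$. The value is at most 1, so $b\le1$. The maximizing polynomials form a test, so the value is at least $\sum_B|m_B|-\mathrm{adv}_t(G)$, which we can make greater than $1-\eta$.

Scale an optimal solution down slightly. We obtain measures $\nu_B$ of total mass greater than $1-\eta$, and numbers $\pi_B>\Lambda(\nu_B)$ that sum to 1.

The functional $\pi_B\gamma-\nu_B$ is strictly positive on nonzero nonnegative polynomials of degree at most $2t+1$, because these have degree at most $2t$. It follows that its moments of orders $0,\dots,2t+1$ are those of a measure $\nu_B'$ with bounded, compactly supported density. Indeed, the moment vectors of such measures form a convex cone. A hyperplane separating our vector from this cone would give a nonzero nonnegative polynomial on which the functional is at most 0.

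Define $Q$ as follows: pick $B$ with probability $\pi_B$, pick $u$ uniformly in $B$, and pick $y$ from $(\nu_B+\nu_B')/\pi_B$. Then $Q$ and $G$ share a submeasure of mass $\sum_B|\nu_B|$, so $d_{TV}(G,Q)<\eta$. Under $Q$, given $u$, the variable $y$ has the first $2t+1$ moments of $N(0,1)$ and a bounded likelihood ratio with respect to it.

**Hiding the direction.** Write $x=(u,z)\in\mathbb R^r\times\mathbb R^{d-r}$. For a unit vector $v$, let $F_v$ and $Q_v$ be the laws under which $(u,\langle v,z\rangle)$ follows $G$ and $Q$ respectively, and the rest of $z$ is an independent standard Gaussian. Let $P$ be the product of the $u$-marginal of $Q$ with $\gamma$. Then
$$L_v:=\frac{dQ_v}{dP}-1=\sum_{j\ge2t+2}c_j(u)h_j(\langle v,z\rangle).$$
The number $\chi=P(L_v^2)$ is finite and independent of $d$. Orthogonality of Hermite polynomials gives $|P(L_vL_{v'})|\le\chi|\langle v,v'\rangle|^{2t+2}$.

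A random choice provides $\exp(\Omega(d^{\beta/(2t+2)}))$ unit vectors whose pairwise inner products are at most $d^{-1/2+\beta/(4t+4)}$ in absolute value. These index our family.

We use the following counting fact, which underlies the bounds of [13]:

$(*)$ *If vectors $L_v$ in a Hilbert space have squared norms at most $\chi$ and pairwise inner products at most $1/(2N)$ in absolute value, then for any $f$ at most $2\chi N$ of them satisfy $|\langle L_v,f\rangle|>\|f\|/\sqrt N$.*

To see this, add $m$ such vectors with suitable signs. Cauchy–Schwarz gives $m^2/N<m\chi+m^2/(2N)$.

Let $n=d^{t+1-\beta}$ and $N=2n$, so that $(*)$ applies for large $d$. For a query $f$, put $p_0=P(f)$ and $p=Q_v(f)$. Applying $(*)$ to $f-p_0$ shows that, for all but $4\chi n$ vectors $v$,
$$(p-p_0)^2\le\frac{p_0(1-p_0)}{2n}\le\frac{p(1-p)+|p-p_0|}{2n}.$$
For these $v$, the answer $p_0$ is valid for $\mathrm{VSTAT}_{Q_v}(n)$.

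Let the oracle answer $P(f)$ whenever this is valid, and fix the algorithm's random bits. For a $1-o(1)$ fraction of $v$, the output is then one fixed list. It remains to show that each entry of a list succeeds for only $O(1)$ vectors $v$.

**Estimation.** Let $E_v=\{|\langle v,z\rangle-\ell_1(u)|\le\sqrt s\}$. Chebyshev's inequality and the bound on a Gaussian density give, for $v'\ne v$ and $i\ne1$,
$$F_{v,1}(E_v)\ge1-s,\qquad F_{v,1}(E_{v'})\le\sqrt s,\qquad F_{v,i}(E_v)\le\sqrt s/s_i .$$
For small $s$, the first component is therefore at distance at least $1-c$ from the others. Put $m=\lceil3/c\rceil$, and also require $m\sqrt s\le c/2$.

Suppose a distribution $H$ is within $1-c$ of $F_{v,1}$ for $m$ vectors $v$. Remove from each of these sets $E_v$ the other $m-1$. The resulting sets are disjoint. Each has $F_{v,1}$-probability at least $1-c/2$, and hence $H$-probability at least $c/2$. This is impossible, since $mc/2>1$.

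**Clustering.** For $k\ge2$, let $\varepsilon_0=(1-d_{TV}(\varphi_1,\varphi_2))/6$. It is positive and does not depend on $s$. Let $P_i=\varphi_i\otimes\gamma$. The density of $F_{v,i}$ with respect to $P_i$ is a function of $(u,\langle v,z\rangle)$ with conditional mean 1 given $u$. Truncate it and then restore the conditional mean. This gives a bounded function with the same property, within $\varepsilon_0$ of the density in $L^1(P_i)$.

After subtracting 1, these bounded functions have pairwise inner products $o(1)$. Apply $(*)$ with $N=\varepsilon_0^{-2}$ to the indicator of a fixed set $\Omega$. For all but $O(1)$ vectors $v$, we get $|F_{v,i}(\Omega)-P_i(\Omega)|\le2\varepsilon_0$ for $i=1,2$. For these $v$,
$$F_{v,1}(\Omega)-F_{v,2}(\Omega)\le d_{TV}(\varphi_1,\varphi_2)+4\varepsilon_0<1-\varepsilon_0 .\qquad∎$$
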